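# A Short Proof for Learning-Augmented Online Steiner Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits online Steiner tree with a predicted set of terminals. Xu and Moseley showed that undirected graphs admit an $O(\log\eta)$-competitive algorithm, where $\eta$ counts the mispredicted terminals. We give a short, self-contained proof of their theorem. The algorithm runs greedy and spends a matching amount on the minimum spanning tree of the predicted terminals, cheapest edge first. The analysis counts the edges of one forest. For $k$ terminals, the competitive ratio is at most $4H_{\min\{k,\,2\eta+2\}}$, where $H_n$ is the $n$-th harmonic number.

## 1 Introduction

An online algorithm can often beat worst-case lower bounds if it has a forecast of its input. Learning-augmented algorithms do so without assuming that the forecast is right, and their competitive ratios are stated in terms of its error (Lykouris and Vassilvitskii 2018). This paper simplifies one of the first such results for network design.

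**The Steiner Tree Problem with Predictions.** A connected graph $G$ with nonnegative edge costs is given in advance, along with a set $\hat T$ of predicted terminals. The actual terminals $T=\{t_1,\dots,t_k\}$ are then revealed in order. On each arrival, the algorithm irrevocably buys edges so that all terminals seen so far are connected. Its cost is compared with $\mathrm{OPT}$, the cost of a cheapest tree containing $T$.

Without predictions, the best ratio is $\Theta(\log k)$ (Imase and Waxman 1991). The main theorem of Xu and Moseley (2022) replaces $k$ by the prediction error $\eta$, and they show that this dependence is optimal.

**Earlier Proofs.** Xu and Moseley treat predicted and unpredicted arrivals separately. A predicted arrival buys a truncated path in the minimum spanning tree $\mathrm{MST}(\hat T)$. Their analysis exchanges edges between $\mathrm{MST}(\hat T)$ and $\mathrm{MST}(T\cap\hat T)$, classifies the purchased paths as good or bad, and applies the Imase–Waxman theorem to two subinstances.

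Two general frameworks also yield the theorem. Azar, Panigrahi, and Touitou (2022) run greedy and, whenever its cost doubles, use a prize-collecting approximation algorithm to connect many predicted terminals. They also handle a finer, metric notion of error (see also Bernardini et al. 2022). Jabal Ameli, Sanità, and Venzin (2025) treat arbitrary covering problems. They use a partial-cover algorithm to divide the prediction into layers satisfying four conditions on size and cost. When the online algorithm has spent enough, they buy the next layer and restart it.

### 1.1 Results

This paper proves both upper bounds of Xu and Moseley from first principles, using algorithms different from theirs.

- For undirected graphs, we give a deterministic polynomial-time algorithm with ratio at most $4H_{\min\{k,\,2\eta+2\}}$. The prediction may have any size, and the algorithm knows neither $k$ nor $\eta$. This proof is the contribution of the paper.
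- For directed graphs, we include a brief proof of the ratio $5\min\{k,\,2\eta+2\}$, which implies their bound $O(\log k+\eta)$. A ratio of $O(1+\eta)$ already follows from Theorem 1 of Jabal Ameli, Sanità, and Venzin.

**Where the Simplification Comes From.** Both frameworks buy partial solutions that *serve* many predicted terminals. Cheapest such solutions are NP-hard to find, and those of different sizes need not be nested. This is what the approximation subroutines and the phases or layers are for.

We instead buy a forest with many *edges*, even if it connects nothing to the current tree. Cheapest forests of all sizes can be taken nested, since they are the prefixes of Kruskal's algorithm. One sorted list therefore replaces the subroutines, phases, layers and restarts. The list is independent of the arrivals, so no paths need to be selected or truncated, and the algorithm never checks whether an arrival was predicted. To our knowledge, this use of Kruskal's order is new.

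The other ingredients are known. Paying for the prediction out of greedy's expenses, and splitting the run into two parts for the analysis, come from Azar, Panigrahi, and Touitou. Our spending rule is that of Jabal Ameli, Sanità, and Venzin with single edges in place of layers. Hebbar et al. (2026) use a similar prefix rule for corrupted samples. Lemma 3 is a sorted form of Xu and Moseley's observation that all but $\eta$ edges of $\mathrm{MST}(\hat T)$ cost $O(\mathrm{OPT})$ in total.

## 2 Online Undirected Steiner Tree

We work in the metric completion of $G$ and write $c$ for its costs. This leaves $\mathrm{OPT}$ unchanged, and buying an edge of the completion means buying a shortest path in $G$. Let
$$m=|T\cap\hat T|,\qquad \eta=\max\{|T|,|\hat T|\}-m,\qquad H_n=1+\tfrac12+\dots+\tfrac1n .$$
This is Xu and Moseley's error for predictions of arbitrary size. It equals $k-m$ when $|\hat T|=k$. Note that $|T\cup\hat T|\le m+2\eta$. As usual, $O(\log\eta)$ stands for $O(\log(\eta+2))$.

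**Theorem 1.** *There is a deterministic polynomial-time online algorithm that, for every prediction $\hat T$, pays at most $4H_{\min\{k,\,2\eta+2\}}\cdot\mathrm{OPT}$. In particular, it is both $O(\log\eta)$-competitive and $O(\log k)$-competitive.*

### 2.1 Preliminaries

Take any $n\ge2$ terminals. Walk around an optimal tree, using each edge twice, and list these terminals as $s_1,\dots,s_n$ in order of first visit. The triangle inequality gives
$$c(s_1,s_2)+\dots+c(s_{n-1},s_n)+c(s_n,s_1)\le 2\,\mathrm{OPT}.\tag{1}$$

For $i\ge2$, the *greedy edge* of $t_i$ is a cheapest edge from $t_i$ to $\{t_1,\dots,t_{i-1}\}$. The *greedy step* for $t_i$ buys this edge unless the edges bought so far already connect $t_i$ to $t_1$. For $t_1$ it does nothing. Any algorithm that performs the greedy step at every arrival is feasible.

The following lemma is the classical analysis of greedy, applied to a subset of its edges. Azar, Panigrahi, and Touitou call this property subset-competitiveness.

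**Lemma 2.** *Any $q$ greedy edges have total cost at most $2(H_{q+1}-1)\,\mathrm{OPT}$.*

*Proof.* The case $q=0$ is trivial. For $q\ge1$, consider $t_1$ together with the $q$ terminals to which these greedy edges belong. By (1), two of these $q+1$ terminals are within distance $2\,\mathrm{OPT}/(q+1)$. The later of the two is not $t_1$, so its greedy edge is one of the $q$ edges, and it costs at most $2\,\mathrm{OPT}/(q+1)$. Remove that edge and apply induction. ∎

### 2.2 Warm-up: When the Number of Correct Predictions Is Known

Let $f_1,f_2,\dots$ be the edges of $\mathrm{MST}(\hat T)$ in the order chosen by Kruskal's algorithm (Kruskal 1956). That is, $f_j$ is a cheapest edge joining two components of the forest $(\hat T,\{f_1,\dots,f_{j-1}\})$. Define
$$F=\{f_1,\dots,f_{m-1}\},$$
with $F=\emptyset$ if $m\le1$. This forest is cheap, and it leaves little for greedy to do.

**Lemma 3.** $c(F)\le2\,\mathrm{OPT}$.

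*Proof.* Assume $m\ge2$. By (1), some path with vertex set $T\cap\hat T$ costs at most $2\,\mathrm{OPT}$. Let $e_1,\dots,e_{m-1}$ be its edges in nondecreasing order of cost, and fix $j\le m-1$.

A component of $(\hat T,\{f_1,\dots,f_{j-1}\})$ with $s$ vertices contains exactly $s-1$ of the edges $f_1,\dots,f_{j-1}$, and it contains both ends of at most $s-1$ path edges. So at most $j-1$ path edges lie within components, and one of $e_1,\dots,e_j$ joins two components. Hence $c(f_j)\le c(e_j)$. Sum over $j$. ∎

**Lemma 4.** *Suppose an algorithm performs the greedy step at every arrival. Once it has bought $F$, its greedy steps buy at most $2\eta$ further edges.*

*Proof.* Each further edge joins two vertices that the bought edges did not yet connect. These edges and $F$ therefore form a forest on $T\cup\hat T$. This forest has at most $m+2\eta-1$ edges, and at least $m-1$ of them belong to $F$. ∎

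An algorithm that knew $m$ could buy $F$ at the start and then perform greedy steps. By Lemmas 2–4, it would be $O(\log\eta)$-competitive.

### 2.3 An Online Algorithm for Unknown Error

Whatever $m$ is, $F$ is a prefix of the same list. So it suffices to buy along that list as fast as greedy spends.

**Greedy with a Kruskal Prefix (GKP):** Start with $A_1=A_2=\emptyset$. At each arrival, do the following.

- **Step 1:** Perform the greedy step, where the bought edges are $A_1\cup A_2$. If it buys an edge, add that edge to $A_1$.
- **Step 2:** Extend $A_2$ to the longest prefix of $f_1,f_2,\dots$ whose total cost is at most $c(A_1)$, and buy its edges.

*Proof of Theorem 1.* GKP is feasible, deterministic and runs in polynomial time. It pays at most $c(A_1)+c(A_2)\le2c(A_1)$.

As soon as $c(A_1)$ exceeds $2\,\mathrm{OPT}$, Step 2 of the same arrival ensures $F\subseteq A_2$, by Lemma 3. After that, at most $2\eta$ edges enter $A_1$, by Lemma 4. Thus $A_1$ consists of an initial part of cost at most $2\,\mathrm{OPT}$, at most one edge that crosses this threshold, and at most $2\eta$ later edges. Applying Lemma 2 to the at most $2\eta+1$ edges outside the initial part gives
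$$c(A_1)\le 2\,\mathrm{OPT}+2(H_{2\eta+2}-1)\,\mathrm{OPT}=2H_{2\eta+2}\,\mathrm{OPT}.$$
Since $|A_1|\le k-1$, Lemma 2 also gives $c(A_1)\le2H_k\,\mathrm{OPT}$. ∎

## 3 Online Steiner Tree in Directed Graphs

Now $G$ is directed and has a root $r$ from which every vertex can be reached. Each arriving terminal must be made reachable from $r$ through bought edges, and $\mathrm{OPT}$ is the least cost of doing so for all of $T$. Without predictions, the best ratio is $\Theta(k)$ (Westbrook and Yan 1995). Define $m$ and $\eta$ as before.

**Theorem 5.** *There is a deterministic online algorithm for directed Steiner tree that, for every prediction $\hat T$, pays at most $5\min\{k,\,2\eta+2\}\cdot\mathrm{OPT}$.*

Kruskal's order is not available here. We use the doubling scheme of Azar, Panigrahi, and Touitou with an exact offline step. Like Xu and Moseley's directed algorithm, this requires solving an NP-hard problem.

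**Algorithm for Directed Graphs:** Start with $g=\lambda=0$. When $t_i$ arrives, do the following.

- **Step 1:** If $t_i$ is not yet reachable, buy a shortest path from $r$ to $t_i$ and add its length to $g$.
- **Step 2:** If $g>\lambda$, set $\lambda=2g$ and buy an edge set of cost at most $\lambda$ in which $r$ reaches as many vertices of $\hat T$ as possible.

*Proof of Theorem 5.* After every arrival, $g\le\lambda\le2g$. Each budget in Step 2 is more than twice the previous one, so Step 2 costs at most $2\lambda\le4g$ overall. The algorithm therefore pays at most $5g$. Every path in Step 1 costs at most $\mathrm{OPT}$, so $g\le k\,\mathrm{OPT}$.

It remains to show that $g\le(2\eta+2)\,\mathrm{OPT}$. This is clear if $g$ never exceeds $\mathrm{OPT}$. Otherwise, consider the end of the first arrival at which it does. At that point $g\le2\,\mathrm{OPT}$, and Step 2 has bought a set with budget $\lambda\ge g>\mathrm{OPT}$. The optimal solution was a candidate for that set, so at least $m$ vertices of $\hat T$ are reachable. At most $2\eta$ vertices of $T\cup\hat T$ remain unreachable, so Step 1 buys at most $2\eta$ more paths. ∎

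## 4 Conclusion

The $O(\log\eta)$ bound for online Steiner tree follows from two classical greedy algorithms run at the same rate. The edges bought for the prediction need not serve any terminal when they are bought, as long as they reduce the number of components. Measuring progress in this way may also simplify learning-augmented algorithms for other network design problems.
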